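\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}
\newcommand{\MM}{\mathfrak{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
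\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mS}{\boldsymbol{\Sigma}}
\newcommand{\mD}{\boldsymbol{\Delta}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\eps}{\varepsilon}

\title{The exact minimax risk of tensor completion from all-mode unfoldings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Many tensor completion methods ask every unfolding of a tensor to be close to low rank, and they depend on ranks and weights that must be tuned. We determine the smallest error that information about the unfoldings allows, and we attain it in polynomial time. Suppose that many more than $I^{N/2+1}$ random, possibly noisy, entries of an order-$N$ tensor of side $I$ are observed, where $N\ge3$. We give one estimator that matches, with constant one and a vanishing additive term, the minimax risk of an oracle that is told the Gram matrices of all unfoldings to a vanishing tolerance. The tensor only needs entries with a bounded fourth moment. No assumption is made on its rank, incoherence or condition number.

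For tensors with delocalized singular subspaces and arbitrary prescribed singular value tails, we compute the asymptotic minimax risk, including its constant, and the same estimator attains it for all such classes at once. The formula has a phase transition at the product of the relative ranks, and it shows how the modes should be combined. When the class is known and the sample ratio is constant, small semidefinite programs solved in parallel over the modes, followed by a bounded number of linear iterations, come arbitrarily close to this risk.
\end{abstract}

\maketitle

\section{Introduction}
A \emph{tensor} is an array with several indices. Medical scans, hyperspectral cubes and videos have this form, and often only some of their entries are observed. A common way to fill in the others is to unfold the tensor into a matrix along each mode and to ask that all of these matrices be nearly low-rank. The methods of \cite{gandy,liu} do so with nuclear norms. Xu, Hao, Yin and Su \cite{tmac} instead factorize all unfoldings in parallel. They report that their method, TMac, needs fewer samples than the convex ones and improves with each mode that it uses.

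The real data in \cite{tmac} lie far from the regime covered by recovery theory. For example, the unfoldings of their $130\times160\times200$ video have $79$, $84$ and $35$ singular values above one percent of the largest, and between $10\%$ and $50\%$ of the entries are observed. Here the ranks are comparable to the dimensions and the error does not vanish. It depends on the ranks and weights, which \cite{tmac} adjusts by heuristic rules. Bounds that hold up to constants or logarithms cannot distinguish between methods in this regime. One would like to know how small the error can be, and how the unfoldings should be combined to reach it.

We answer both questions asymptotically, in the minimax sense. First, for an arbitrary tensor, a polynomial-time estimator without ranks or weights does as well as an oracle that knows the singular values and left singular vectors of all unfoldings (Theorem~\ref{thm:oracle}). Second, when the singular subspaces are delocalized, the minimax risk is given by an explicit formula (Theorem~\ref{thm:exact}). Third, for a known class and a constant sample ratio, a much cheaper algorithm approaches this risk (Theorem~\ref{thm:fast}).

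\subsection{Notation}
We identify a tensor in $\mathbb{R}^{I_1\times\cdots\times I_N}$ with the vector $\vz\in\mathbb{R}^D$ of its entries, where $D=\prod_nI_n$. We use the normalized inner product and norms
\[
(\vx,\vz)=\frac{\vx^\top\vz}{D},\qquad |\vz|=(\vz,\vz)^{1/2},\qquad |\vz|_4=\Big(\frac1D\sum_iz_i^4\Big)^{1/4}\ge|\vz| .
\]
For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius, nuclear and largest-entry norms. For symmetric $\mX$, let $\tr\mX_+=\max\{\tr(\mW\mX):0\preceq\mW\preceq\mI\}$ be the sum of its positive eigenvalues. This function is convex, monotone, and $1$-Lipschitz in the nuclear norm.

The mode-$n$ unfolding of $\vz$ is the $I_n\times(D/I_n)$ matrix $\mZ_{(n)}$ whose rows are indexed by the $n$th index. Its normalized \emph{Gram matrix} is
\[
\mG_n(\vz)=\mZ_{(n)}\mZ_{(n)}^\top/D .
\]
Let $\Gamma_n$ be the linear map on symmetric $D\times D$ matrices with $\Gamma_n(\vz\vz^\top)=\mG_n(\vz)$. It preserves positive semidefiniteness and satisfies $\tr\Gamma_n(\mX)=\tr\mX/D$, so $\|\Gamma_n(\mX)\|_*\le\|\mX\|_*/D$. The letter $C$ denotes constants that depend only on $N$, unless stated otherwise.

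\subsection{Problem formulation}
Each index belongs to $\Omega$ independently with probability $p$, and $\mP$ is the coordinate projection onto $\Omega$. We observe $\Omega$ and
\begin{equation}\label{eq:data}
\vb=\mP(\vm+\sigma\boldsymbol{\xi}),
\end{equation}
where $\vm$ is the unknown tensor and $\boldsymbol{\xi}$ is an independent standard Gaussian vector. The numbers $p$ and $\sigma$ are known, and the scale is chosen so that $|\vm|_4\le1$ and $0\le\sigma\le1$. The noiseless case is included. For a possibly randomized estimator $\hat\vm$ and a set $\mathcal A$ of tensors, put
\[
\Risk(\hat\vm,\vm)=\E|\hat\vm-\vm|^2,\qquad \MM(\mathcal A)=\inf_{\hat\vz}\sup_{\vz\in\mathcal A}\Risk(\hat\vz,\vz).
\]
The infimum is over all estimators, with no limit on computation. We measure the sample size by
\begin{equation}\label{eq:gamma}
\gamma=\frac{\max_nI_n}{p\sqrt D},\qquad \eta=\gamma^{1/6}.
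\end{equation}
If all $I_n$ equal $I$, then $\gamma\to0$ means $pD\gg I^{N/2+1}$. This holds at every fixed sample ratio when $N\ge3$, and it never holds for matrices.

The model of \cite{tmac} is
\begin{equation}\label{eq:tmac}
\min_{\mX,\mY,\vz}\ \sum_{n=1}^N\frac{\alpha_n}{2}\|\mX_n\mY_n-\mZ_{(n)}\|_F^2\quad\text{subject to}\quad\mP\vz=\vb,
\end{equation}
where $\mX_n$ has $r_n$ columns and $\sum_n\alpha_n=1$. Once the factors are optimized, the objective is a monotone function of the matrices $\mG_n(\vz)$. So is a sum of nuclear norms of the unfoldings, and so is a quadratic smoothness penalty along a mode. The strongest prior information of this kind is that the Gram matrices are dominated by the true ones. We therefore take as a benchmark the minimax risk of the \emph{oracle class}
\begin{equation}\label{eq:oracle}
\cO(\vm)=\Big\{\vz:\ \sum_{n=1}^N\tr\big(\mG_n(\vz)-\mG_n(\vm)\big)_+\le\eta,\quad |\vz|_4\le2\Big\}.
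\end{equation}
The bound $2$ leaves room for the kurtosis of Gaussian entries. It does not enlarge the scale, since $|\vz|^2\le|\vm|^2+\eta$ on $\cO(\vm)$. An estimator designed for $\cO(\vm)$ may use the true singular subspaces and any ranks and weights. Ours sees only the data, and satisfies
\[
\Risk(\hat\vm,\vm)\le\MM(\cO(\vm))+C\eta\qquad\text{whenever }|\vm|_4\le1 .
\]

\subsection{Related work}
The theorem in \cite{tmac} says that limit points of TMac satisfy the KKT conditions; it gives no error bound. Polynomial-time guarantees for tensor completion were later obtained in \cite{bm,ms,xy,tong}, among others. For $N=3$, for example, \cite{tong} recovers incoherent, well-conditioned tensors of small multilinear rank $r$ from about $I^{3/2}r^{5/2}$ entries. The closest statistical result is that of Xia, Yuan and Zhang \cite{xyz}. It gives the minimax rate, up to a logarithm, for exactly low-rank and well-conditioned tensors. Its sample requirement exceeds $D$ when the ranks are proportional to the dimensions. Efficient inference for linear forms of an exactly low-rank tensor is studied in \cite{maxia}, and rates over norm balls in \cite{gpy}. We know of no earlier result that gives the minimax constant for completing approximately low-rank tensors.

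Our approach descends from Pinsker's theorem \cite{pinsker}, in which a linear filter and a Gaussian prior give matching bounds over a known ellipsoid. Pathak, Wainwright and Xiao \cite{pwx} characterize the minimax risk over a known ellipsoid under random linear observations, up to a constant factor, by maximizing over Gaussian priors. Juditsky and Nemirovski \cite{jn} prove near-optimality of linear estimators under several known quadratic constraints. In our problem the constraints are unknown, and the bounds must match with constant one.

We borrow several tools. Debiased Gram matrices are used in \cite{ms,xy}. Worst-case optimal linear estimators for random samples are approximated in \cite{cvv} by semidefinite programming, and in \cite{bc} by the online gradient method of \cite{zink}. Lemma~\ref{lem:pin} adapts the pinning argument of \cite{mont,rt}. Iteration \eqref{eq:plain} is a linear case of orthogonal, or vector, approximate message passing \cite{oamp,vamp}; see \cite{dls} for universality results. For a fixed Gaussian prior, our scalar equation is the one predicted by asymptotic freeness, as in \cite{tcsv,kunisky}. We need a bound for every fixed tensor, also when $p\to0$, and we prove it directly.

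\subsection{Organization}
Section~\ref{sec:phase} states the formula for the minimax risk and derives the phase transitions from it. Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:oracle} proves the oracle inequality, and Section~\ref{sec:exact} proves the formula. Section~\ref{sec:disc} discusses what remains open.

\section{Phase transition curves}\label{sec:phase}
Ranks alone do not determine the risk. A tensor with independent entries on a subcube and zeros elsewhere has low rank, yet its missing entries in that subcube cannot be predicted. The oracle inequality covers such tensors, but a formula in terms of singular values requires delocalized subspaces.

\subsection{Tensors with prescribed tails}
For each mode, fix positive integers $r_{n,1},\dots,r_{n,J_n}$ with sum $I_n$, and put $\rho_{n,l}=r_{n,l}/I_n$. An \emph{$\eps$-flat splitting} of mode $n$ is a family of $I_n\times I_n$ matrices with
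\begin{equation}\label{eq:flat}
\mE_{n,l}\succeq0,\qquad\sum_{l=1}^{J_n}\mE_{n,l}=\mI,\qquad\|\mE_{n,l}-\rho_{n,l}\mI\|_{\max}\le\eps\rho_{n,l}.
\end{equation}
It is \emph{orthogonal} if each $\mE_{n,l}$ is an orthogonal projection of rank $r_{n,l}$. For example, grouping the columns of a Haar orthogonal matrix gives, with high probability, an orthogonal splitting with $\eps=O\big((\log I_n/\min_lr_{n,l})^{1/2}\big)$ when $\min_l r_{n,l}\gg\log I_n$. Write $\mE_{n,\ge l}=\sum_{l'\ge l}\mE_{n,l'}$.

Let $\bdel=(\delta_{n,l})$ be nonnegative, with $\delta_{n,1}=s^2\le1/2$ for all $n$. The class $\cC(\bdel)$ consists of the tensors $\vm$ with $|\vm|_4\le1$ for which there exist orthogonal $\eps$-flat splittings such that
\begin{equation}\label{eq:class}
\tr\big(\mE_{n,\ge l}\,\mG_n(\vm)\big)\le\delta_{n,l}\qquad\text{for all }n,l .
\end{equation}
We assume that the class is nonempty. The splittings are unknown to the estimator. If they come from consecutive groups of left singular vectors, then \eqref{eq:class} bounds the tail sums of the squared singular values. The constraint for $l=1$ reads $|\vm|\le s$, and the normalization $s^2\le1/2$ keeps the fourth-moment bound from excluding Gaussian entries.

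\subsection{The minimax risk}
A \emph{cell} is an index $j=(j_1,\dots,j_N)$ with $1\le j_n\le J_n$. It has mass $\pi_j=\prod_n\rho_{n,j_n}$, and $\av(f)=\sum_j\pi_jf_j$ is the average of a function $f$ on the cells. A \emph{profile} is a function $w\ge0$ on the cells. Define
\[
t_{n,l}(w)=\sum_{j:\,j_n\ge l}\pi_jw_j,\qquad \cW(\bdel)=\{w\ge0:\ t_{n,l}(w)\le\delta_{n,l}\text{ for all }n,l\}.
\]
For $R\ge0$, let $\tau(R)$ be the larger root of $p\tau^2-(\sigma^2+R)\tau+\sigma^2R=0$. Without noise, $\tau(R)=R/p$. With the convention $0/0=0$, put
\begin{equation}\label{eq:formula}
F_w(\tau)=\av\Big(\frac{w\tau}{w+\tau}\Big),\qquad R(w)=\max\{R\ge0:F_w(\tau(R))\ge R\},\qquad R^*(\bdel)=\max_{w\in\cW(\bdel)}R(w).
\end{equation}
Both maxima exist by compactness, and $F_w(\tau(R(w)))=R(w)\le\av(w)$. Note that $F_w(\tau)$ is concave in $w$ and that $\cW(\bdel)$ is a polytope.

\begin{theorem}\label{thm:exact}
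Fix $N$ and $\bar p<1$. Consider any sequence of problems with $p\le\bar p$, $\gamma\to0$ and $\eps\to0$; all other parameters may vary. Let $\hat\vm$ be the output of Algorithm~\ref{alg:main}. Then
\[
\MM(\cC(\bdel))=R^*(\bdel)+o(1)\qquad\text{and}\qquad\sup_{\vm\in\cC(\bdel)}\Risk(\hat\vm,\vm)=R^*(\bdel)+o(1).
\]
\end{theorem}

Algorithm~\ref{alg:main} does not use the $r_{n,l}$, $\bdel$ or $\eps$, and the $o(1)$ terms are uniform because the sequence is arbitrary. Hence the theorem also holds for any union of such classes, with the supremum of $R^*$ on the right.

\subsection{Exactly low-rank tensors}
Take $J_n=2$, $r_{n,1}=r_n$ and $\delta_{n,2}=0$, and put $\varrho=\prod_nr_n/I_n$. The optimal profile equals $s^2/\varrho$ on the cell $(1,\dots,1)$ and vanishes elsewhere. For $\sigma=0$, \eqref{eq:formula} gives
\[
R^*=s^2\,(1-p/\varrho)_+ .
\]
For $p>\varrho$ and $\sigma\to0$, it gives $R^*\sim\sigma^2\varrho(1-\varrho)/(p-\varrho)$. Neither statement restricts the conditioning of the core. If only some modes are constrained, we take $J_n=1$ for the others, and the product defining $\varrho$ runs over the constrained modes. Thus each further mode multiplies the critical sample ratio by $r_n/I_n$. This is consistent with the improvement reported in \cite[Figure~3]{tmac}.

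Sums of nuclear norms do not have this property, as \cite{mu} showed for Gaussian measurements. For sampled entries it can be seen directly. Let $\sigma=0$ and $I_n=I$, and suppose that each unfolding of $\vm$ has rank $\rho I$ with equal nonzero singular values. A minimizer $\vz$ of $\sum_n\alpha_n\|\mZ_{(n)}\|_*$ subject to $\mP\vz=\vb$ has objective at most $\sqrt{ID}\,|\vb|$, because $\vb$ is feasible. The objective at $\vm$ is $\sqrt{\rho ID}\,|\vm|$, so $|\vz-\vm|\ge\sqrt\rho\,|\vm|-|\vb|$. For $\rho^N<p<\rho$, the risk is therefore at least $(\sqrt\rho-\sqrt p)^2|\vm|^2$ for all weights, while $R^*=0$.

\subsection{Approximately low-rank tensors}
Keep $J_n=2$ and $\sigma=0$, and let all $\alpha_n$ be positive. The class that corresponds to \eqref{eq:tmac} is the union of the $\cC(\bdel)$ with $\sum_n\alpha_n\delta_{n,2}\le\delta$, where $s,\delta>0$. Put $\lambda_j=\sum_{n:\,j_n=2}\alpha_n$. The constraints on the profile are $\av(w)\le s^2$ and $\av(\lambda w)\le\delta$. Substituting $h=w/(w+\tau)$ in \eqref{eq:formula}, the limiting risk is
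\[
p\max_{0\le h<1,\ \av(h)=p}\ \min\Big\{\frac{s^2}{\av(h/(1-h))},\ \frac{\delta}{\av(\lambda h/(1-h))}\Big\}.
\]
Fix $p>\varrho$ and let $\delta\to0$. The risk divided by $\delta$ tends to $p/\inf_h\av(\lambda h/(1-h))$. The optimality conditions of this convex problem give
\begin{equation}\label{eq:pinsker}
h=(1-\mu\sqrt\lambda)_+,\qquad\text{risk}\ \sim\ \frac{p\,\mu\,\delta}{\av\big(\sqrt\lambda\,(1-\mu\sqrt\lambda)_+\big)},
\end{equation}
where $\mu$ is determined by $\av(h)=p$. For equal weights, the factor multiplying $\delta$ grows like $Np/(p-\varrho)$ as $p\downarrow\varrho$.

If the column spaces in \eqref{eq:tmac} are fixed to the ranges of the $\mE_{n,1}$, its objective becomes $\frac12\vz^\top\mathbf L\vz$, where $\mathbf L$ has eigenvalues $\lambda_j$. TMac then averages the modes with the filter $\mI-\mathbf L$. The optimal filter in \eqref{eq:pinsker} is $(\mI-\mu\mathbf L^{1/2})_+$, a different function of the same operator.

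\section{Algorithm}\label{sec:alg}
We spend a small part of the sample on estimating the Gram matrices. The rest is passed to a linear estimator that is nearly minimax for those Gram matrices. Assume $\gamma\le1$.

\subsection{Estimating the Gram matrices}\label{sec:pilot}
Let $\beta=\eta^4$ and $q=\beta p$. Draw a set $S$ that contains each index independently with probability $\beta$. Let $\vy$ equal $\vb/q$ on $S$ and zero elsewhere, and set
\begin{equation}\label{eq:ghat}
\hat\mG_n=\frac1D\Big(\mY_{(n)}\mY_{(n)}^\top-(1-q)\operatorname{diag}\big(\mY_{(n)}\mY_{(n)}^\top\big)\Big)-\frac{\sigma^2}{I_n}\mI .
\end{equation}
Then replace the data on $S$ by simulated observations of zero, with a fresh Bernoulli$(p)$ mask and fresh noise. Call the resulting data $(\Omega',\vb')$.

Let $\vm'$ be $\vm$ with its entries in $S$ set to zero, and let $\cF$ be generated by $S$ and the original data on $S$. Conditionally on $\cF$, the $\hat\mG_n$ and $\vm'$ are fixed, and $(\Omega',\vb')$ follows exactly the model \eqref{eq:data} for $\vm'$.

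\subsection{Covariance updates}
For a $D\times D$ matrix $\mS\succeq0$, define
\[
\mA(\mS,\Omega)=\mS(\mP\mS\mP+\sigma^2\mP)^\dagger,\qquad\mC(\mS,\Omega)=\mS-\mA(\mS,\Omega)\mS,\qquad\Phi(\mS)=\frac1D\,\E\tr\mC(\mS,\Omega).
\]
Under the prior $\mathcal N(0,\mS)$, the posterior mean is $\mA\vb$, the posterior covariance is $\mC$, and the Bayes risk is $\Phi$. We look for a least favorable covariance in $\cK=\{\mS\succeq0:\tr\mS\le D\}$. Let
\[
\kappa(\mS)=\Big(\frac1D\sum_i\Sigma_{ii}^2\Big)^{1/2}\ge\frac{\tr\mS}{D}.
\]
For $\mG=(\mG_1,\dots,\mG_N)$, the constraints are enforced by the convex penalty
\[
\psi(\mS;\mG)=\frac4\eta\sum_{n=1}^N\tr\big(\Gamma_n(\mS)-\mG_n\big)_++4\big(\kappa(\mS)-1\big)_+ .
\]
Algorithm~\ref{alg:main} runs stochastic gradient ascent on a regularized version of $\Phi-\psi$, and averages the posterior means along the way.

\subsection{A faster scheme for a known class}\label{sec:fast}
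Given $\eps$-flat splittings, not necessarily orthogonal, put
\[
\mE_j=\mE_{1,j_1}\otimes\cdots\otimes\mE_{N,j_N},\qquad[f]=\sum_jf_j\mE_j ,
\]
where the $n$th factor acts on mode $n$. To a profile $w$ with $R=R(w)>0$ we associate
\begin{equation}\label{eq:filter}
\tau=\tau(R),\qquad h=\frac{w}{w+\tau},\qquad d=\av(h)=\frac R\tau,\qquad\mH=[h],\qquad\mK=\frac{\mH-d\mI}{1-d}.
\end{equation}
Starting from $\vx^0=0$, we iterate
\begin{equation}\label{eq:plain}
\vy^k=\vx^k+\frac1p(\vb-\mP\vx^k),\qquad\vx^{k+1}=\mK\vy^k,
\end{equation}
and estimate the tensor by $\mH\vy^k$. For bounded $J_n$, one step costs $O(D\sum_nI_n)$ operations. This is the order of one TMac step when the ranks are proportional to the dimensions.

\subsection{Pseudocode}
The two procedures are listed below. Projections are Euclidean, and the projection onto $\cK$ takes one eigendecomposition.

\begin{algorithm}[ht]
\caption{Adaptive completion from all-mode Gram matrices}\label{alg:main}
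\DontPrintSemicolon
\textbf{Input:} $\Omega$, $\vb$, $p$, $\sigma$.\;
Set $\zeta=\eta/(4N)$, $L=13N/\eta$, $T=\lceil(DL/\eta)^2\rceil$, $\nu=D/(L\sqrt T)$ and $\mS^1=0$.\;
Form $\hat\mG$ and $(\Omega',\vb')$ as in Section~\ref{sec:pilot}.\;
\For{$k=1,\dots,T$}{
Draw a fresh Bernoulli$(p)$ mask $\Omega_k$ and put $\mA_k=\mA(\mS^k+\zeta\mI,\Omega_k)$.\;
Put $\mQ_k=(\mI-\mA_k)^\top(\mI-\mA_k)/D$ and take a subgradient $\mV_k$ of $\psi(\cdot\,;\hat\mG)$ at $\mS^k$.\;
Let $\mS^{k+1}$ be the projection of $\mS^k+\nu(\mQ_k-\mV_k)$ onto $\cK$.\;
}
\textbf{Output:} the projection of $\frac1T\sum_{k=1}^T\mA(\mS^k+\zeta\mI,\Omega')\vb'$ onto $\{|\vz|\le1\}$.\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{Parallel completion for a known class}\label{alg:fast}
\DontPrintSemicolon
\textbf{Input:} $\Omega$, $\vb$, $p$, $\sigma$, the class parameters $r_{n,l},\bdel,\eps$, a tolerance $\theta$, and $k$.\;
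Form $\hat\mG$ and $(\Omega',\vb')$ as in Section~\ref{sec:pilot}.\;
\For{$n=1,\dots,N$}{
Minimize $\max_l\big(\tr(\mE_{n,\ge l}\hat\mG_n)-\delta_{n,l}\big)$ subject to \eqref{eq:flat}, a semidefinite program in $I_n\times I_n$ matrices.\;
}
Let $w$ attain $R^*(\bdel+\theta)$, where $\theta$ is added to every $\delta_{n,l}$.\;
Run \eqref{eq:plain} on $(\Omega',\vb')$ with the filter \eqref{eq:filter}.\;
\textbf{Output:} the projection of $\mH\vy^k$ onto $\{|\vz|\le1\}$.\;
\end{algorithm}

\section{Oracle analysis}\label{sec:oracle}
The following theorem applies to all tensors with a bounded fourth moment.

\begin{theorem}\label{thm:oracle}
Let $0<p\le1$, $0\le\sigma\le1$ and $\gamma\le1$. For every $\vm$ with $|\vm|_4\le1$, the output of Algorithm~\ref{alg:main} satisfies
\[
\Risk(\hat\vm,\vm)\le\MM(\cO(\vm))+C\eta .
\]
The algorithm uses $O(D^{7/3})$ products and eigendecompositions of matrices of order at most $D$.
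\end{theorem}

The algorithm reaches the Bayes risk of the worst Gaussian prior whose \emph{expected} Gram matrices are admissible. The difficulty is that draws from such a prior need not lie in $\cO(\vm)$, because their Gram matrices need not concentrate. We show that the large eigenvalues responsible for this can be deleted at almost no cost. The proof uses three lemmas.

\begin{lemma}\label{lem:gram}
We have $\E|\vm-\vm'|\le\eta^2$. For each $n$,
\[
\E\|\hat\mG_n-\mG_n(\vm)\|_*\le4\eta^2,\qquad\E\|\hat\mG_n-\mG_n(\vm')\|_*\le6\eta^2 .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\E|\vm-\vm'|^2=\beta|\vm|^2\le\eta^4$. The entries of $\vy$ in \eqref{eq:ghat} are independent. With $v_i=m_i^2+\sigma^2$, they satisfy $\E y_i=m_i$, $\E y_i^2=v_i/q$ and $\E y_i^4\le3v_i^2/q^3$. Hence $\hat\mG_n$ is unbiased for $\mG_n(\vm)$. Index the mode-$n$ unfolding by rows $a$ and columns $c$. The $(a,a')$ entry of $D\hat\mG_n$ has variance at most $3q^{-2}\sum_cv_{ac}v_{a'c}$, both on and off the diagonal. Since $\sum_iv_i^2\le4D$,
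\[
\E\|\hat\mG_n-\mG_n(\vm)\|_F^2\le\frac{3}{q^2D^2}\sum_c\Big(\sum_av_{ac}\Big)^2\le\frac{12I_n}{q^2D}.
\]
The nuclear norm is at most $\sqrt{I_n}$ times the Frobenius norm, so its expectation is at most $4\gamma/\beta=4\eta^2$. Finally, $\|\mG_n(\vm)-\mG_n(\vm')\|_*\le(|\vm|+|\vm'|)\,|\vm-\vm'|$.
\end{proof}

\begin{lemma}\label{lem:pin}
Let $\mS\succeq0$ and $\kappa(\mS)\le3/2$. Obtain $\mS_0$ from $\mS$ by setting to zero the eigenvalues larger than $1/(\eta^3p)$. Then $\Phi(\mS)\le\Phi(\mS_0)+5\eta$.
\end{lemma}

\begin{proof}
The number of deleted eigenvalues is $k\le\eta^3p\tr\mS$. Under the prior $\mathcal N(0,\mS)$, revealing the $k$ corresponding eigencoordinates changes the posterior covariance to $\mC(\mS_0,\Omega)$. Therefore $\mD=\mC(\mS,\Omega)-\mC(\mS_0,\Omega)$ has rank at most $k$ and satisfies $0\preceq\mD\preceq\mC(\mS,\Omega)\preceq\mS$. Let $\cJ=\{i:\Sigma_{ii}\le1/\eta\}$. Then
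\begin{equation}\label{eq:offJ}
\sum_{i\notin\cJ}\Delta_{ii}\le\eta\sum_i\Sigma_{ii}^2\le\tfrac94\eta D .
\end{equation}

Let $\Omega_t$ be a Bernoulli$(t)$ mask and $\varphi(t)=\E\tr\mC(\mS,\Omega_t)$. This is a polynomial with values in $[0,\tr\mS]$ on $[0,1]$. So $-\varphi'(t)\le\tr\mS/p$ for some $t\in(0,p)$. Moreover,
\[
-\varphi'(t)=\sum_i\E\big[\tr\mC(\mS,\Omega_t\setminus\{i\})-\tr\mC(\mS,\Omega_t\cup\{i\})\big].
\]
Let $\mathbf c$ be the $i$th column of $\mC(\mS,\Omega_t\setminus\{i\})$. Observing entry $i$ subtracts $\mathbf c\mathbf c^\top/(c_i+\sigma^2)$ from this matrix; if the denominator vanishes, then $\mathbf c=0$ and nothing changes. The $i$th column is thereby multiplied by a number in $[0,1]$. For $i\in\cJ$ the denominator is at most $2/\eta$. It follows that
\[
\frac\eta2\,\E\|\mC(\mS,\Omega_t)_{\cJ\cJ}\|_F^2\le-\varphi'(t)\le\frac{\tr\mS}{p}.
\]
Couple the masks so that $\Omega_t\subset\Omega$. Then $0\preceq\mD_{\cJ\cJ}\preceq\mC(\mS,\Omega_t)_{\cJ\cJ}$, and
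\[
\E\tr\mD_{\cJ\cJ}\le\sqrt k\;\E\|\mC(\mS,\Omega_t)_{\cJ\cJ}\|_F\le\sqrt2\,\eta\tr\mS\le\tfrac32\sqrt2\,\eta D .
\]
Adding \eqref{eq:offJ} gives $\E\tr\mD\le5\eta D$.
\end{proof}

\begin{lemma}\label{lem:prior}
Let $\vz\sim\mathcal N(0,\mS)$, where $\kappa(\mS)\le3/2$ and $\|\mS\|\le\Lambda$. Then
\[
\E\|\mG_n(\vz)-\Gamma_n(\mS)\|_*^2\le3\Lambda p^2\gamma^2,\qquad\E|\vz|_4\le\big(3\kappa(\mS)^2\big)^{1/4},\qquad\Var|\vz|_4\le\Lambda p\gamma .
\]
For every nonempty closed set $\mathcal A\subset\{\vx:|\vx|\le2\}$,
\begin{equation}\label{eq:bayes}
\MM(\mathcal A)\ge\Phi(\mS)-C\,\Prob(\vz\notin\mathcal A)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mW$ run over the standard orthonormal basis of symmetric $I_n\times I_n$ matrices, for which $\sum\mW^2=\frac{I_n+1}2\mI$. Let $\tilde\mW$ be $\mW$ acting on mode $n$. The variance of $\tr(\mW\mG_n(\vz))=\vz^\top\tilde\mW\vz/D$ is
\[
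2\tr\big((\mS\tilde\mW)^2\big)/D^2\le2\Lambda\tr(\mS\tilde\mW^2)/D^2 .
\]
Summing gives $\E\|\mG_n(\vz)-\Gamma_n(\mS)\|_F^2\le3\Lambda I_n/D$, which implies the first bound. The second follows from $\E|\vz|_4^4=3\kappa(\mS)^2$. As a function of a standard Gaussian vector, $|\vz|_4$ has Lipschitz constant at most $\Lambda^{1/2}D^{-1/4}$. The Gaussian Poincar\'e inequality and $D^{-1/2}\le p\gamma$ give the third bound.

For \eqref{eq:bayes}, project any estimator $\hat\vz$ onto the ball of radius $2$. This does not increase its risk on $\mathcal A$. Its average risk under the prior is at least $\Phi(\mS)$, and at most its worst risk on $\mathcal A$ plus $\E\big[(2+|\vz|)^2\mathbf 1_{\vz\notin\mathcal A}\big]$. Now use the Cauchy--Schwarz inequality and $\E|\vz|^4\le27/4$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:oracle}}
Write $\mG=(\mG_n(\vm))_n$. We first show that
\begin{equation}\label{eq:value}
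\Phi(\mS+\zeta\mI)-\psi(\mS;\mG)\le\MM(\cO(\vm))+C\eta\qquad\text{for all }\mS\in\cK .
\end{equation}
If $\psi(\mS;\mG)>1$, the left side is at most $\zeta$. Otherwise $\mS'=\mS+\zeta\mI$ satisfies
\[
\kappa(\mS')\le\tfrac54+\zeta\le\tfrac32,\qquad\sum_n\tr(\Gamma_n(\mS')-\mG_n)_+\le\tfrac\eta4+N\zeta=\tfrac\eta2 .
\]
Both bounds pass to the truncation $\mS_0\preceq\mS'$ of Lemma~\ref{lem:pin}. Apply Lemma~\ref{lem:prior} to $\vz\sim\mathcal N(0,\mS_0)$ with $\Lambda=1/(\eta^3p)$. Since $\gamma=\eta^6$ and $(27/4)^{1/4}<1.62$, Chebyshev's inequality gives
\[
\Prob\Big(\sum_n\|\mG_n(\vz)-\Gamma_n(\mS_0)\|_*>\frac\eta2\Big)\le12N^2\eta^7,\qquad\Prob(|\vz|_4>2)\le7\eta^3 .
\]
Outside these two events, $\vz\in\cO(\vm)$. So \eqref{eq:value} follows from \eqref{eq:bayes} and Lemma~\ref{lem:pin}.

Next, condition on $\cF$. For $\mA=\mA(\mS^k+\zeta\mI,\Omega'')$, with $\Omega''$ an independent Bernoulli$(p)$ mask, define the affine function
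\[
\ell_k(\mS)=\frac1D\,\E_{\Omega''}\Big[\tr\big((\mI-\mA)\mS(\mI-\mA)^\top\big)+\sigma^2\|\mA\|_F^2\Big].
\]
Its gradient is the conditional expectation of $\mQ_k$ given the earlier steps. Since $\mA=\mA\mP$, the risk at $\vm'$ of the $k$th posterior mean is $\ell_k(\mS^\circ)$, where $\mS^\circ=\vm'\vm'^\top\in\cK$. Also,
\[
\ell_k(\mS^k)\le\ell_k(\mS^k+\zeta\mI)=\Phi(\mS^k+\zeta\mI).
\]

We have $\zeta\|\mI-\mA_k\|_F^2\le\tr\mC(\mS^k+\zeta\mI,\Omega_k)\le(1+\zeta)D$, so $\|\mQ_k\|_F\le\tr\mQ_k\le5N/\eta$. The penalty is $(8N/\eta)$-Lipschitz in the Frobenius norm. Hence $\|\mQ_k-\mV_k\|_F\le L$. Since the projection onto $\cK$ is nonexpansive,
\[
\|\mS^{k+1}-\mS^\circ\|_F^2\le\|\mS^k-\mS^\circ\|_F^2-2\nu\tr\big((\mQ_k-\mV_k)(\mS^\circ-\mS^k)\big)+\nu^2L^2 .
\]
Summing over $k$ and using $\|\mS^\circ\|_F\le D$, the average of the traces is at most $DL/\sqrt T\le\eta$. Taking expectations and using the convexity of $\psi$, we obtain
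\[
\E\Big[\frac1T\sum_k\ell_k(\mS^\circ)\,\Big|\,\cF\Big]\le\psi(\mS^\circ;\hat\mG)+\sup_{\mS\in\cK}\big(\Phi(\mS+\zeta\mI)-\psi(\mS;\hat\mG)\big)+\eta .
\]
Now $\kappa(\mS^\circ)=|\vm'|_4^2\le1$, so $\psi(\mS^\circ;\hat\mG)\le\frac4\eta\sum_n\|\hat\mG_n-\mG_n(\vm')\|_*$. Replacing $\hat\mG$ by $\mG$ changes the supremum by at most $\frac4\eta\sum_n\|\hat\mG_n-\mG_n\|_*$. By Lemma~\ref{lem:gram} and \eqref{eq:value}, the right side has expectation at most $\MM(\cO(\vm))+C\eta$.

The loss is convex and $|\vm'|\le1$, so averaging and projecting give the same bound for $\E|\hat\vm-\vm'|^2$. Finally, $|\hat\vm-\vm|^2\le|\hat\vm-\vm'|^2+4|\vm-\vm'|$, and Lemma~\ref{lem:gram} bounds the last term. The operation count follows from $\eta\ge D^{-1/12}$. \qed

\begin{remark}
The proof uses only that $\mZ_{(n)}$ arranges the entries of $\vz$ into a matrix with $I_n$ rows. Theorem~\ref{thm:oracle} therefore holds for any bounded number of such arrangements, including unfoldings along overlapping groups of modes, with $\max_nI_n$ replaced by the largest number of rows.
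\end{remark}

\section{Minimax analysis}\label{sec:exact}
We prove Theorem~\ref{thm:exact} together with the following guarantee for the faster scheme.

\begin{theorem}\label{thm:fast}
In the setting of Theorem~\ref{thm:exact}, suppose also that $p$ is bounded away from zero. Fix $0<\theta\le1/(2N)$ and an integer $k\ge\log(1/\theta)/((1-\bar p)\theta)$. Then the worst risk of Algorithm~\ref{alg:fast} on $\cC(\bdel)$ is at most $R^*(\bdel)+4\sqrt{N\theta}+o(1)$.
\end{theorem}

In this section $\eps\le1$, constants may depend on $N$ and $\bar p$, and the constant in $O_k(\cdot)$ may also depend on $k$.

We start with the scalar problem. The quadratic that defines $\tau=\tau(R)$ is nonpositive at $R/p$ and at $\sigma^2/p$, and its roots are nonnegative with sum $(\sigma^2+R)/p$. So for $R>0$ and $d=R/\tau$,
\begin{equation}\label{eq:tau}
\max(R,\sigma^2)\le p\tau\le R+\sigma^2,\qquad d\le p,\qquad\tau(p-d)=\sigma^2(1-d).
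\end{equation}
If $\sigma>0$, the last identity shows that $\tau$ and $R=d\tau$ are strictly increasing functions of $d$. Hence, for every $\sigma\ge0$, $\tau(R)$ is strictly increasing and $R/\tau(R)$ is nondecreasing.

\begin{lemma}\label{lem:scalar}
Let $w$ be a profile with $\av(w)\le1$, and let $0<\theta\le1$.
\begin{enumerate}
\item[(a)] If $F_w(\tau(R))\ge R-\theta$, then $R(w)\ge R-2\sqrt\theta$.
\item[(b)] There is a profile $w'\le w$ with $t_{n,l}(w')\le(t_{n,l}(w)-\theta)_+$ for all $n,l$, and with $F_{w'}\ge F_w-N\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $R>2\sqrt\theta$ and $R(w)<R$. Take $R_1\in(R(w),R)$, and put $\tau_1=\tau(R_1)$, $\tau=\tau(R)$ and $F=F_w$. Then $F(\tau_1)/\tau_1<R_1/\tau_1\le R/\tau\le(F(\tau)+\theta)/\tau$. Therefore
\[
\theta\ge\av\Big(\frac{w\tau(\tau-\tau_1)}{(w+\tau_1)(w+\tau)}\Big)\ge\Big(1-\frac{\tau_1}\tau\Big)\av\Big(\frac{w\tau^2}{(w+\tau)^2}\Big)\ge\Big(1-\frac{\tau_1}\tau\Big)F(\tau)^2,
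\]
where the last step uses the Cauchy--Schwarz inequality and $\av(w)\le1$. Since $F(\tau)\ge R-\theta\ge\sqrt\theta$,
\[
R_1>F(\tau_1)\ge\frac{\tau_1}{\tau}F(\tau)\ge F(\tau)-\frac{\theta}{F(\tau)}\ge R-2\sqrt\theta .
\]
Let $R_1\downarrow R(w)$.

(b) For each mode $n$ in turn, decrease the profile on the cells with $j_n=J_n$, then on those with $j_n=J_n-1$, and so on, until its average has dropped by $\theta$ or it vanishes. The total drop is at most $N\theta$, and $w\tau/(w+\tau)$ is $1$-Lipschitz in $w$.
\end{proof}

We next analyze the iteration. Let $\chi_i$ be the indicator of $i\in\Omega$ and $\omega_i=(\chi_i,\chi_i\xi_i)$. These variables are independent. A square-integrable vector $\vu=\vu(\omega)$ has an orthogonal Hoeffding decomposition $\vu=\sum_U\vu^U$ over sets $U$ of indices \cite{es}. Here $\vu^U$ depends only on $(\omega_i)_{i\in U}$ and has mean zero in each of these variables. We say that $\vu$ has \emph{degree at most $k$} if $\vu^U=0$ whenever $U$ has more than $k$ elements. We call $\vu$ \emph{centered} if $\E_iu_i=0$ for every $i$, where $\E_i$ integrates out $\omega_i$. Finally, let $(\cD\vu)_i$ be $u_i$ evaluated with $\omega_i$ set to $(0,0)$, that is, with entry $i$ deleted from the data. The operator $\cD$ is linear and does not increase the degree.

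\begin{lemma}\label{lem:centered}
Let $\vu$ be centered and of degree at most $k$. Let $\mW$ be a deterministic matrix with $\|\mW\|_{\max}\le a$. Then
\[
|\E(\vu,\mW\vu)|\le ka\,\E|\vu|^2,\qquad\E|\cD(\mW\vu)-\mW\vu|^2\le\frac{2(ka)^2}{1-p}\,\E|\vu|^2 .
\]
\end{lemma}

\begin{proof}
Because $\vu$ is centered, $u_i^U=0$ for $i\notin U$. So $\vu^U$ is supported on $U$, and the submatrix $\mW_{UU}$ has spectral norm at most $ka$ whenever $\vu^U\neq0$. Orthogonality gives $\E(\vu,\mW\vu)=\sum_U\E(\vu^U,\mW\vu^U)$, and the first bound follows.

Let $\vv=\mW\vu$ and $v_i'=v_i-\E_iv_i=\sum_{U\ni i}(\mW\vu^U)_i$. Then
\[
\E|\vv'|^2=\frac1D\sum_U\sum_{i\in U}\E(\mW\vu^U)_i^2\le(ka)^2\,\E|\vu|^2 .
\]
We have $\cD\vv-\vv=\cD\vv'-\vv'$. The two terms on the right are orthogonal, since $\E_iv_i'=0$. Also $\E|\cD\vv'|^2\le\E|\vv'|^2/(1-p)$, because $\omega_i=(0,0)$ has probability $1-p$.
\end{proof}

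For any $\eps$-flat splittings and any function $f$ on the cells,
\begin{equation}\label{eq:bracket}
\big\|[f]-\av(f)\mI\big\|_{\max}\le C\eps\av(|f|),\qquad[f]^2\preceq[f^2].
\end{equation}
The first bound follows from $\|\mE_j-\pi_j\mI\|_{\max}\le((1+\eps)^N-1)\pi_j$. The second follows from $[f^2]-[f]^2=\sum_j(f_j\mI-[f])\mE_j(f_j\mI-[f])$. For orthogonal splittings, $[f][g]=[fg]$. The profile of a tensor $\vz$ is $w^{\vz}_j=(\vz,\mE_j\vz)/\pi_j$. It satisfies $t_{n,l}(w^{\vz})=\tr(\mE_{n,\ge l}\mG_n(\vz))$.

With the filter \eqref{eq:filter}, consider the leave-one-out version of \eqref{eq:plain}:
\begin{equation}\label{eq:loo}
\vx^0=0,\qquad\vy^k=\vx^k+\frac1p(\vb-\mP\vx^k),\qquad\vx^{k+1}=\cD(\mK\vy^k).
\end{equation}
These iterates are functions of the data, so $\mH\vy^k$ is an estimator when the splittings are given.

\begin{lemma}\label{lem:upper}
Let $\av(w)\le1$ and $R=R(w)>0$. Let the data come from a fixed tensor $\vz$ with $|\vz|\le1$ and
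\begin{equation}\label{eq:bias}
\av\big((1-h)^2w^{\vz}\big)\le\av\big((1-h)^2w\big).
\end{equation}
Then the iterates \eqref{eq:loo} satisfy
\[
\E|\mH\vy^k-\vz|^2\le R+2(1-R)^k+O_k(\eps),\qquad\E|\vx^{k+1}-\mK\vy^k|^2=O_k(\eps^2).
\]
\end{lemma}

\begin{proof}
Put $h_2=\av(h^2)\le d$. Since $(1-h)w=\tau h$, the right side of \eqref{eq:bias} equals $\tau(d-h_2)$. By \eqref{eq:bracket},
\begin{equation}\label{eq:bias2}
|(\mI-\mH)\vz|^2\le\tau(d-h_2).
\end{equation}
Let $\vu^k=\vy^k-\vz$, so that $u_i^k=(1-\chi_i/p)(x_i^k-z_i)+\sigma\chi_i\xi_i/p$. The coordinate $x_i^k$ does not depend on $\omega_i$. Hence $\vu^k$ is centered, has degree at most $k+1$, and satisfies
\begin{equation}\label{eq:ak}
a_k:=p\,\E|\vu^k|^2=(1-p)\,\E|\vx^k-\vz|^2+\sigma^2 .
\end{equation}

We have $\mK=[f]$ for $f=(h-d)/(1-d)$. Here $\av(f)=0$, and both $\av(|f|)$ and $\av(f^2)$ are at most $Cp$. Apply Lemma~\ref{lem:centered} to $[f^2]-\av(f^2)\mI$ and to $\mK$. With \eqref{eq:bracket}, every centered $\vu$ of degree at most $k+1$ satisfies
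\begin{equation}\label{eq:K}
\E|\mK\vu|^2\le\big(\av(f^2)+O_k(\eps p)\big)\E|\vu|^2,\qquad\E|\cD(\mK\vu)-\mK\vu|^2\le O_k(\eps^2p^2)\,\E|\vu|^2 .
\end{equation}
Now
\begin{equation}\label{eq:step}
\vx^{k+1}-\vz=-\frac{(\mI-\mH)\vz}{1-d}+\mK\vu^k+\big(\cD(\mK\vu^k)-\mK\vu^k\big),
\end{equation}
and the first two terms are orthogonal because $\E\vu^k=0$. Since $a_0\le2$, induction gives $a_k=O_k(1)$. The last term of \eqref{eq:step} equals $\vx^{k+1}-\mK\vy^k$, so the second claim follows. We also get
\begin{equation}\label{eq:rec}
a_{k+1}\le\sigma^2+\frac{(1-p)\tau(d-h_2)}{(1-d)^2}+c\,a_k+O_k(\eps),\qquad c=\frac{(1-p)(h_2-d^2)}{p(1-d)^2}.
\end{equation}
By \eqref{eq:tau}, $\sigma^2+(1-p)\tau d/(1-d)=p\tau$. Thus $p\tau$ is a fixed point of the affine map in \eqref{eq:rec}.

To bound $c$, note that $R^2=\av((1-h)w)^2\le\av((1-h)^2w)=R(1-h_2/d)$. Since $h_2\le d\le p$,
\[
0\le c\le\frac{h_2-d^2}{d(1-d)}\le\frac{h_2}{d}\le1-R .
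\]
Hence $a_k\le p\tau+2(1-R)^k+O_k(\eps)$. Finally, \eqref{eq:bracket}, \eqref{eq:bias2} and Lemma~\ref{lem:centered} give
\begin{equation}\label{eq:last}
\E|\mH\vy^k-\vz|^2=|(\mI-\mH)\vz|^2+\E|\mH\vu^k|^2\le\tau(d-h_2)+\frac{h_2}{p}a_k+O_k(\eps).
\end{equation}
The first claim follows from $\tau d=R$ and $h_2\le p$.
\end{proof}

The next lemma shows that no estimator does better under the matching Gaussian prior. It allows $\sigma=0$ and a singular covariance.

\begin{lemma}\label{lem:lower}
Fix $\theta>0$. Let the splittings be orthogonal, and let $\av(w)\le1$, $R(w)\ge\theta$ and $\max_jw_j\le2/(\theta p)$. Then $\Phi([w])-R(w)\to0$ as $\eps\to0$, uniformly in the other parameters.
\end{lemma}

\begin{proof}
Let $\mS=[w]$ and $R=R(w)$. Draw $\vz\sim\mathcal N(0,\mS)$ independently of $\omega$, and run \eqref{eq:loo}. Write $X\approx Y$ if $X-Y$ tends to zero, uniformly, when first $\eps\to0$ and then $k\to\infty$. By \eqref{eq:tau}, $\theta\le p\tau\le2$ and $\|\mS\|/\tau\le2/\theta^2$.

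Repeat the previous proof conditionally on $\vz$, and then average over $\vz$. We have $\E w^{\vz}=w$, and the splittings are orthogonal. So \eqref{eq:bias2} holds with equality in expectation, and \eqref{eq:rec} and \eqref{eq:last} hold with equality up to $O_k(\eps)$. Therefore
\begin{equation}\label{eq:limit}
a_k\approx p\tau,\qquad\E|\mH\vy^k-\vz|^2\approx R .
\end{equation}
It remains to show that $\mH\vy^k$ is close to the posterior mean $\mS\vg^*$, where $\vg^*=(\mP\mS\mP+\sigma^2\mP)^\dagger\vb$.

The difference $\vu^k-\vu^{k-1}=(\mI-\mP/p)(\vx^k-\vx^{k-1})$ is centered, and its mean square is $\frac{1-p}{p}\E|\vx^k-\vx^{k-1}|^2$. By \eqref{eq:K},
\[
\E|\vx^{k+1}-\vx^k|^2\le(c+O_k(\eps))\,\E|\vx^k-\vx^{k-1}|^2 .
\]
Since $c\le1-\theta$ and $\E|\vx^1|^2\le C$, the vector $\vv=(1-d)(\mK\vy^k-\vx^k)$ satisfies $\E|\vv|^2\approx0$. Define
\[
\vg=\frac{1-d}{p\tau}(\vb-\mP\vx^k),
\]
which is supported on $\Omega$. From $(1-d)(\mI-\mK)=\mI-\mH$ and $\mS(\mI-\mH)=\tau\mH$, we get
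\begin{equation}\label{eq:g}
\tau\vg=(\mI-\mH)\vy^k+\vv,\qquad\mS\vg=\mH\vy^k+\mS\vv/\tau .
\end{equation}

We compute three expectations. By \eqref{eq:g}, \eqref{eq:limit} and Lemma~\ref{lem:centered},
\[
\tau\,\E(\vg,\mS\vg)\approx\E\big(\vy^k,[h(1-h)]\vy^k\big)\approx\av\big(h(1-h)(w+\tau)\big)=R .
\]
By \eqref{eq:ak}, \eqref{eq:limit} and \eqref{eq:tau}, $\E|\vx^k-\vz|^2+\sigma^2\approx p\tau/(1-d)$. As $x_i^k$ does not depend on $\omega_i$ and $\sigma^2\le p\tau$,
\[
\tau\sigma^2\,\E|\vg|^2=\frac{\sigma^2(1-d)^2}{p\tau}\big(\E|\vx^k-\vz|^2+\sigma^2\big)\approx\sigma^2(1-d)=p\tau-R .
\]
By \eqref{eq:step} and $\E(\vz,(\mI-\mH)\vz)=R$,
\[
\tau\,\E(\vg,\vb)=(1-d)\big(\E(\vz-\vx^k,\vz)+\sigma^2\big)\approx R+\sigma^2(1-d)=p\tau .
\]

Given $\Omega$, the vector $\vb$ is Gaussian with covariance $\mW=\mP\mS\mP+\sigma^2\mP$. Hence $\mW\vg^*=\vb$ almost surely, and $\E(\vg^*,\mW\vg^*)=\E\operatorname{rank}(\mW)/D\le p$. It follows that
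\[
0\le\tau\,\E\big(\vg-\vg^*,\mW(\vg-\vg^*)\big)\le\tau\,\E(\vg,\mS\vg)+\tau\sigma^2\E|\vg|^2-2\tau\,\E(\vg,\vb)+p\tau\approx0 .
\]
Since $\vg-\vg^*$ is supported on $\Omega$, we have $|\mS(\vg-\vg^*)|^2\le\|\mS\|\,(\vg-\vg^*,\mW(\vg-\vg^*))$. Thus $\E|\mS\vg-\mS\vg^*|^2\approx0$. By \eqref{eq:g} and \eqref{eq:limit}, $\Phi(\mS)=\E|\mS\vg^*-\vz|^2\approx R$. Neither side depends on $k$, which proves the lemma.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:exact}}
Fix $\theta$ and $k$ as in Theorem~\ref{thm:fast}.

\emph{Upper bound.} Let $w$ attain $R=R^*(\bdel+\theta)$. Then $\av(w)\le s^2+\theta\le1$. The constant profile $\theta$ lies in $\cW(\bdel+\theta)$. At $R_0=(1-p)\theta$ it satisfies $F_\theta(\tau(R_0))\ge F_\theta(R_0/p)=R_0$. Together with Lemma~\ref{lem:scalar}, this gives
\[
(1-\bar p)\theta\le R\le R^*(\bdel)+2\sqrt{N\theta}.
\]
No $w'\in\cW(\bdel+\theta)$ has $F_{w'}(\tau(R))>R$, since continuity would then give $R(w')>R$. So $w$ maximizes $w'\mapsto F_{w'}(\tau(R))$ on this convex set. The first-order condition is $\av((1-h)^2(w'-w))\le0$. Thus \eqref{eq:bias} holds whenever $w^{\vz}\in\cW(\bdel+\theta)$. As $(1-R)^k\le\theta$, Lemma~\ref{lem:upper} gives, for any $\eps$-flat splittings,
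\begin{equation}\label{eq:uniform}
w^{\vz}\in\cW(\bdel+\theta)\quad\Longrightarrow\quad\E|\mH\vy^k-\vz|^2\le R^*(\bdel)+4\sqrt{N\theta}+O_k(\eps).
\end{equation}

Let $\vm\in\cC(\bdel)$, and use splittings for which it satisfies \eqref{eq:class}. Since $0\preceq\mE_{n,\ge l}\preceq\mI$, every $\vz\in\cO(\vm)$ has $t_{n,l}(w^{\vz})\le\delta_{n,l}+\eta$. Once $\eta\le\theta$, the right side of \eqref{eq:uniform} therefore bounds $\MM(\cO(\vm))$. Apply Theorem~\ref{thm:oracle}. As $\theta$ is arbitrarily small,
\[
\MM(\cC(\bdel))\le\sup_{\vm\in\cC(\bdel)}\Risk(\hat\vm,\vm)\le R^*(\bdel)+o(1).
\]

\emph{Lower bound.} Now let $w$ attain $R=R^*(\bdel)$, which we may assume positive, and let $\tau=\tau(R)\le2/p$. Take $w'$ from Lemma~\ref{lem:scalar}(b) and put $w''=\min(w',\tau/\theta)$. Then $F_{w''}(\tau)\ge F_{w'}(\tau)/(1+\theta)\ge R-(N+1)\theta$, so
\begin{equation}\label{eq:trimmed}
R(w'')\ge R^*(\bdel)-2\sqrt{(N+1)\theta}.
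\end{equation}
Fix orthogonal $\eps$-flat splittings, and let $\vz\sim\mathcal N(0,\mS)$ with $\mS=[w'']$. We have $\|\mS\|\le2/(\theta p)$, and $\kappa(\mS)\le(1+C\eps)/2$ by \eqref{eq:bracket}. By Lemma~\ref{lem:prior} and $(3/4)^{1/4}<1$, with probability $1-o(1)$,
\[
|\vz|_4\le1\qquad\text{and}\qquad\|\mG_n(\vz)-\Gamma_n(\mS)\|_*\le\theta\quad\text{for all }n .
\]
On this event, $t_{n,l}(w^{\vz})\le t_{n,l}(w'')+\theta\le\delta_{n,l}$ whenever $\delta_{n,l}\ge\theta$. If $\delta_{n,l}<\theta$, then $t_{n,l}(w^{\vz})$ is nonnegative with mean zero, so it vanishes almost surely. Hence $\vz\in\cC(\bdel)$ with probability $1-o(1)$, and \eqref{eq:bayes} gives $\MM(\cC(\bdel))\ge\Phi(\mS)-o(1)$.

Lemma~\ref{lem:lower} gives $\Phi(\mS)\ge R(w'')-\theta-o(1)$; the term $\theta$ covers the case $R(w'')<\theta$. Combine this with \eqref{eq:trimmed} and let $\theta\to0$. \qed

\subsection*{Proof of Theorem~\ref{thm:fast}}
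The splittings for which $\vm$ satisfies \eqref{eq:class} are feasible for the semidefinite programs. So the $n$th optimal value is at most $\|\hat\mG_n-\mG_n(\vm)\|_*$. With respect to the computed splittings,
\[
t_{n,l}(w^{\vm'})\le\delta_{n,l}+\|\hat\mG_n-\mG_n(\vm)\|_*+\|\hat\mG_n-\mG_n(\vm')\|_* .
\]
By Lemma~\ref{lem:gram}, $w^{\vm'}\in\cW(\bdel+\theta)$ on an $\cF$-measurable event of probability $1-o(1)$. On this event, \eqref{eq:uniform} applies to $\vz=\vm'$ conditionally on $\cF$.

The recursions \eqref{eq:plain} and \eqref{eq:loo} differ at each step by a term of mean square $O_k(\eps^2)$, by Lemma~\ref{lem:upper}. These terms are propagated by $\mK(\mI-\mP/p)$, whose norm is at most $1/(p(1-\bar p))$ because $0\preceq\mH\preceq\mI$. Since $k$ is fixed and $p$ is bounded below, the two estimates differ by $o(1)$ in mean square. The final projection does not increase the distance to $\vm'$ and keeps the loss bounded off the event. As $\E|\vm-\vm'|\to0$, the claim follows. \qed

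\section{Discussions}\label{sec:disc}
For tensors of order at least three, not knowing the singular values and left singular vectors of the unfoldings costs asymptotically nothing once $\gamma\to0$. In particular, ranks and weights do not have to be tuned to reach the minimax risk. With delocalized subspaces this risk is given by \eqref{eq:formula}, and for the class behind the parallel model \eqref{eq:tmac} its small-tail limit is \eqref{eq:pinsker}.

Our error terms are additive. The results give the exact constant when the risk stays bounded away from zero, which is the situation for noisy or approximately low-rank data at proportional ranks. They do not give exact recovery, or sharp rates when the risk vanishes. The exponent $1/6$ in \eqref{eq:gamma} has not been optimized, and we do not know whether $I^{N/2+1}$ samples are necessary.

Algorithm~\ref{alg:main} runs in polynomial time but is too expensive for large data, while Algorithm~\ref{alg:fast} needs the class as input. We have tested neither numerically. It would be useful to have one method with the adaptivity of the first and the cost of the second, and to know how far the iterates of TMac itself are from $R^*$. Finally, \cite{tmac} suggests adding square unfoldings to the model. These have about $\sqrt D$ rows, so $\gamma$ cannot tend to zero for them, and their optimal use remains open.

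\end{document}
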